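# EXPONENTIAL LOWER BOUND FOR THE PROXIMAL POINT NONLINEAR RESCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point nonlinear rescaling (PPNR) method of Griva and Polyak combines a quadratic primal proximal term with a nonquadratic multiplier method in which each constraint is scaled by the reciprocal of its multiplier.

We show that this combination can be exponentially slow. Fix the exponential, logarithmic or hyperbolic transformation and a constant scaling parameter. For arbitrarily large $m$ we construct a linear program with five variables and $m$ constraints whose solution is unique, nondegenerate and stable uniformly in $m$. The method starts with unit multipliers at a distance from the solution that is polynomial in $m$. Its objective gap at iteration $s$ is at least $s$ for all $s\le 2^{m^{1/10}}$.

For transformations with a convex derivative and a constant scaling parameter, we show that a polynomial iteration bound, valid for all stable convex programs and all starting points, exists exactly when the second derivative is bounded. In particular, quadratic extrapolation of the three transformations restores such a bound.

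*2020 Mathematics Subject Classification.* 90C25; 90C05; 90C60.

*Key words and phrases.* Nonlinear rescaling, proximal method of multipliers, dynamic scaling, lower complexity bounds.

## 1. Introduction

Griva and Polyak [6] obtained the PPNR method by adding a quadratic proximal term to the nonlinear rescaling (NR) method with the dynamic scaling rule of Tseng and Bertsekas [12]. They aimed to carry the theory of Rockafellar's proximal method of multipliers [10] over to nonquadratic transformations. Their theorems state that limit points are optimal and that, under second-order conditions and for large scaling parameters, convergence is eventually $q$-linear.

For Rockafellar's method more is true. The distance to a primal-dual solution $z^*$ never increases. With a constant parameter, the optimality residual after $s$ steps is $O(\|z^0-z^*\|/\sqrt s)$ (see [4, 10]). We ask whether the asymptotic statements of [6] can be strengthened to any polynomial bound of this kind.

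They cannot, for any of the three transformations named in [6]. We start from a fixed linear program in $\mathbb R^5$ and add constraints that are passive at the solution. These constraints drive the exact PPNR sequence, with a constant scaling parameter, away from the solution for exponentially many steps (Theorem 4.6). On the same programs, both Rockafellar's method and the NR method without the proximal term have polynomial bounds.

The cause is superquadratic growth of the penalty. If the transformation has a convex derivative and a bounded second derivative, we prove a polynomial bound that does not depend on the dimensions (Theorem 5.3). The two results give an exact criterion among transformations with a convex derivative (Corollary 5.4).

The closest earlier work is on convergence. Auslender, Teboulle and Ben-Tiba [2] analyze second-order homogeneous kernels, and obtain Euclidean distance estimates when the kernel contains an additional quadratic term. Silva and Eckstein [11, 5] extend this approach and apply it to proximal multiplier methods. Quadratic extrapolation is used in [3, 9] for methods without a primal proximal term. Laude [7] gives complexity estimates for Bregman proximal multiplier methods, which include a proximal exponential method without dynamic scaling. Exponential lower bounds are known for log-barrier path-following methods in growing dimension [1]. We know of no earlier superpolynomial lower bound for the PPNR method.

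Section 2 defines the measures of accuracy and of problem size. Section 3 describes the method. Section 4 contains the construction and Section 5 the upper bound. Some open questions are collected in Section 6.

## 2. The problem and the basic assumption

For a convex function $f$ and concave functions $c_1,\dots,c_m$, all continuously differentiable on $\mathbb R^n$, consider
$$(\mathcal P)\qquad \min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\}.$$
All norms are Euclidean. For $z=(x,y)\in\mathbb R^n\times\mathbb R^m_+$ put
$$L(z)=f(x)-\langle y,c(x)\rangle,\qquad T(z)=(\nabla_xL(z),c(x)).$$
Since $L$ is convex-concave,
$$\langle T(z)-T(z'),z-z'\rangle\ge0. \tag{1}$$
We measure accuracy by the residual
$$\rho(z)=\Big(\|\nabla_xL(z)\|^2+\sum_{i=1}^m\min\{y_i,c_i(x)\}^2\Big)^{1/2}, \tag{2}$$
which vanishes exactly at Karush-Kuhn-Tucker (KKT) pairs.

The hypotheses of [6] are Slater's condition and a nonempty bounded optimal set. We use the following quantitative form of them.

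**A.** There is $D\ge1$ such that, whenever $w=(w_x,w_y)$ satisfies $\|w\|\le1/D$, the problem $\min\{f(x)-\langle w_x,x\rangle\mid c(x)\ge w_y\}$ has a KKT pair $z_w$ with $\|z_w\|\le D$.

We call such a problem *stable*. Its *size*, for a starting point $z^0$, is
$$\chi=\max\{D,\ \|z^0\|,\ \|T(z^0)\|\}.$$

## 3. The PPNR method

Let $\Psi$ denote the class of twice continuously differentiable functions $\psi:(\underline t,\infty)\to\mathbb R$, where $-\infty\le\underline t<0$, such that

$1^0$ $\psi(0)=0$ and $\psi'(0)=1$;

$2^0$ $\psi'>0$ and $\psi''<0$;

$3^0$ $t\psi'(t)$ is bounded for $t>0$;

$4^0$ $\psi''$ is Lipschitz near $0$;

$5^0$ if $\underline t$ is finite, then $\psi'(t)\to\infty$ as $t\downarrow\underline t$.

We distinguish three growth conditions.

**(S)** $\psi'(t)/|t|\to\infty$ as $t\downarrow\underline t$.

**(S$^+$)** Condition (S) holds, and $\psi'(t)\ge at^2$ on $(\underline t,0)$ for some $a>0$.

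**(Q)** $\psi'$ is convex and $\psi''$ is bounded. In this case $\underline t=-\infty$.

The transformations named in [6] are $1-e^{-t}$ and the modified barriers $\ln(1+t)$ and $t/(1+t)$ of [8]. They belong to $\Psi$, have convex derivatives and satisfy (S$^+$). Their *quadratic extrapolations* are obtained by replacing $\psi$, to the left of a point of $(\underline t,0)$, with its second-order Taylor polynomial at that point. These satisfy (Q).

Given a constant $k>0$, a point $x^0$ and multipliers $y^0>0$, the PPNR method computes
$$x^{s+1}=\arg\min_x\Big\{f(x)-\sum_i\frac{(y_i^s)^2}{k}\,\psi\Big(\frac{kc_i(x)}{y_i^s}\Big)+\frac{\|x-x^s\|^2}{2k}\Big\}, \tag{3}$$
$$y_i^{s+1}=y_i^s\,\psi'\big(kc_i(x^{s+1})/y_i^s\big). \tag{4}$$
The NR method omits the last term in (3).

Put $\kappa=-\psi''(0)$ and replace $f$, $c$, $y$, $\psi(t)$ by $kf$, $k\sqrt\kappa\,c$, $y/\sqrt\kappa$, $\kappa\psi(t/\kappa)$. This reduces the method to the case
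$$k=1,\qquad\psi''(0)=-1,$$
which we assume from now on. The objective in (3) is strongly convex, so the PPNR sequence is characterized by
$$x^{s+1}=x^s-\nabla_xL(z^{s+1}),\qquad y_i^{s+1}=y_i^s\,\psi'\big(c_i(x^{s+1})/y_i^s\big). \tag{5}$$
For $\eta>0$, these equations are invariant under the substitution
$$x=\bar x+\eta x',\qquad y=\eta y',\qquad c(x)=\eta\, c^{\rm new}(x'),\qquad f(x)=\eta^2f^{\rm new}(x'). \tag{6}$$

Below, $C>0$ and $\theta\in(0,1)$ depend only on $\psi$, and $C$ may change from line to line. By $1^0$, $2^0$ and $4^0$, for $y>0$,
$$|y\psi'(c/y)-y+c|\le Cc^2/y\qquad\text{if }|c|\le\theta y, \tag{7}$$
$$y\psi'(c/y)\le y-\theta\min\{c,y\}\qquad\text{if }c\ge0. \tag{8}$$

Assume (S) and let $0<y\le Y$. There is a unique $\Gamma=\Gamma(y,Y)\ge0$ with $y\psi'(-\Gamma/y)=Y$, and it is continuous in $y$. It is the constraint violation that raises a multiplier from $y$ to $Y$ in one step. With $t=-\Gamma/y$ we have $\Gamma=Y|t|/\psi'(t)$, and $t\downarrow\underline t$ as $y\downarrow0$. Hence
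$$\lim_{y\downarrow0}\Gamma(y,Y)=0,\qquad\text{and}\qquad\Gamma(y,Y)\le C\sqrt{yY}\ \text{ under (S}^+). \tag{9}$$

## 4. Exponential lower bound for the PPNR method

The idea of the construction is as follows. By (9), a constraint with a tiny multiplier acts as a rigid wall: on contact its multiplier jumps. If its gradient is short, the multiplier then decays slowly and keeps pushing the primal iterate. We use a group of $M$ consecutive contacts to reflect the step $x^s-x^{s-1}$ with almost no loss of length. There are $J$ groups, each acting $\Lambda$ times longer than the previous one.

We first define a reference path. We then show that a linear recursion with small inputs follows this path. Finally, we choose the inputs so that the recursion coincides with (5).

Throughout the section $\psi\in\Psi$ satisfies (S), and $J$ is a sufficiently large integer. Constants in $O(\cdot)$ depend at most on $\psi$. Put
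$$\epsilon=\frac1{2J},\qquad q=1-J^{-6},\qquad M=J^9,\qquad\Lambda=J^{30},$$
$$\ell_j=\Lambda^{j+1},\qquad t_0=0,\qquad t_{j+1}=t_j+\ell_j.$$
Then $q^J\to1$ as $J\to\infty$, and $\ell_{j-1}\le t_j\le2\ell_{j-1}$ for $j\ge1$.

**The normals.** For $1\le j\le J$ let
$$\zeta_j=(\cos j\epsilon,\ \sin j\epsilon),\qquad\zeta_j'=\big(\sin(j+1)\epsilon,\ -\cos(j+1)\epsilon\big),\qquad\mu_\pm=\Big(\frac12\pm\frac1{4\cos\epsilon}\Big)^{1/2},$$
and define vectors of $\mathbb R^5=\mathbb R^2\times\mathbb R^2\times\mathbb R$ by
$$u_j=\big(\mu_-\zeta_j,\ (-1)^j\mu_+\zeta_j,\ 0\big),\qquad v_j=\frac1{2\sin2\epsilon}\Big(\frac{\zeta_j'}{\mu_-},\ -(-1)^j\frac{\zeta_j'}{\mu_+},\ 0\Big).$$
We have $\|u_j\|=1$ and $\|v_j\|\le2J$, and the first coordinate of $u_j$ is at least $0.4$. Direct computation gives
$$\langle u_j,u_h\rangle=\cos(h-j)\epsilon,\qquad\langle v_j,u_h\rangle=0\qquad(h-j\text{ even}), \tag{10}$$
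$$\langle u_j,u_h\rangle=-\frac{\cos(h-j)\epsilon}{2\cos\epsilon},\qquad\langle v_j,u_h\rangle=\frac{\sin(j+1-h)\epsilon}{\sin2\epsilon}\qquad(h-j\text{ odd}). \tag{11}$$
In particular $\langle v_j,u_{j-1}\rangle=1$. Also, $\langle v_j,u_h\rangle$ is nonnegative for $h<j$ and nonpositive for $h\ge j$.

For $0\le l\le M$ let $\Sigma_l=\sqrt{l(M-l)}/M$. The points $Q_l=(l/M-1/2,\ \Sigma_l)$ lie in order on a semicircle centered at the origin. For $1\le l\le M$ put
$$\sigma_l=M(\Sigma_l-\Sigma_{l-1}),\qquad\beta_l=\frac{1+\sigma_l^2}{2M},\qquad\bar\beta=\frac1M\sum_{l=1}^M\beta_l.$$
Since $M|\Sigma_l^2-\Sigma_{l-1}^2|\le1$,
$$\sigma_l^2\le(\Sigma_l+\Sigma_{l-1})^{-2}\le\frac{3M}{\min\{l,M+1-l\}}.$$
Therefore $0<\beta_l\le2$ and $\bar\beta=O(J^{-9}\log J)$. With $e_1,\dots,e_5$ the standard basis, define
$$n_{j,l}=u_j+\sigma_le_5+q(\bar\beta-\beta_l)v_j.$$
These vectors satisfy
$$\frac1M\sum_{l=1}^Mn_{j,l}=u_j,\qquad\|n_{j,l}\|\le J^5,\qquad\langle n_{j,l},u_j\rangle=1,\qquad\langle n_{j,l},u_{j+1}\rangle=-\frac12\quad(j<J). \tag{12}$$
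For $j\ge2$, the intended step after $h$ contacts with group $j$ is
$$w_{j,h}=q^{j-1}u_{j-1}+\frac{q^j}M\sum_{l\le h}n_{j,l}=q^j\Big(\frac{u_{j-1}}q+\frac hMu_j+\Sigma_he_5+P_hv_j\Big), \tag{13}$$
where $P_h=\frac qM\sum_{l\le h}(\bar\beta-\beta_l)$ satisfies $|P_h|\le\bar\beta$. The first lemma says that these steps approach each wall until it is reached.

**Lemma 4.1.** *For $2\le j\le J$ and $1\le h\le l\le M$ we have $\langle n_{j,l},w_{j,h}\rangle\le-J^{-6}/3$.*

*Proof.* By (10), (11) and (13),
$$q^{-j}\langle n_{j,l},w_{j,h}\rangle=\frac12-\frac1{2q}+\Big[M\langle Q_l-Q_{l-1},Q_h\rangle-\beta_l\Big]+O(J^2\bar\beta).$$
The points $Q_l$ have equal norms, so
$$2\langle Q_l-Q_{l-1},Q_h\rangle=\|Q_h-Q_{l-1}\|^2-\|Q_h-Q_l\|^2.$$
The right side equals $2\beta_l/M$ for $h=l$ and is negative for $h<l$. Thus the bracket is nonpositive. Finally, $\frac12-\frac1{2q}\le-J^{-6}/2$ and $J^2\bar\beta=o(J^{-6})$. $\square$

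**The reference path.** Let $\tau_1\in(0,\pi)$ solve $\frac q2+(1-\frac q2)\cos\tau_1=J^{-18}$, and let $\tau_2=\tau_1+J^{-3}$. Both numbers lie in $[3,4]$. Define
$$\lambda(\tau)=\begin{cases}\frac q2+(1-\frac q2)\cos\tau,&0\le\tau\le\tau_1,\\0,&\tau_1<\tau\le\tau_2,\end{cases}\qquad\xi(\tau)=\int_0^\tau\Big(\lambda(\tau')-\frac q2\Big)d\tau'.$$
The function $\xi$ is concave, and $\lambda'=-\xi$ on $[0,\tau_1]$. Since $\xi(\tau_1)^2=J^{-6}+qJ^{-18}-J^{-36}$, we have
$$\tfrac12J^{-3}\le\xi\le2J^{-3}\ \text{ on }[\tau_1,\tau_2],\qquad0\le\xi(\tau)\le\tau\ \text{ on }[0,\tau_2]. \tag{14}$$

We call $(t_j,t_{j+1}]$ *phase* $j$, for $0\le j<J$. Put $\omega_j=\tau_2/\ell_j$ for $1\le j\le J$, and write $\tau=\omega_j(t-t_j)$ in phase $j\ge1$. Let
$$W(t)=qu_1\ \text{ in phase }0,\qquad W(t)=q^j\big(\lambda(\tau)u_j+qu_{j+1}\big)\ \text{ in phase }j\ge1,$$
and let $X(t)=\int_0^tW$. Then $\|W\|\le2$, and in phase $j\ge1$
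$$X(t)-X(t_j)=\frac{q^j}{\omega_j}\big(q\tau d_j+\xi(\tau)u_j\big),\qquad d_j=u_{j+1}+\tfrac12u_j. \tag{15}$$
The *release times* are $r_j=t_j+\lfloor\tau_1/\omega_j\rfloor$ for $1\le j<J$, and $r_J=t_J$.

Group $j$ will act from the beginning of phase $j-1$ until $r_j$. The next lemma keeps the path away from its walls at all other times.

**Lemma 4.2.** *For every $l$ the following hold.*

*a) If $2\le j\le J$ and $0\le t\le t_{j-1}$, then $\langle n_{j,l},X(t)-X(t_{j-1})\rangle\ge J^{-3}(t_{j-1}-t)$.*

*b) If $1\le j<J$ and $r_j+1\le t\le t_J$, then $\langle n_{j,l},X(t)\rangle\ge J^{-4}t$.*

*Proof.* For even $h-j$, formulas (10) and (11) give
$$\langle u_j,d_h\rangle=\tfrac12\sin\big((h-j)\epsilon\big)\tan\epsilon. \tag{16}$$
This equals $-\sin^2\epsilon$ for $h=j-2$ and is at least $\sin^2\epsilon$ for $h\ge j+2$.

a) We first show that
$$\langle u_j,X(t)-X(t_{j-1})\rangle\ge\tfrac16J^{-2}(t_{j-1}-t).$$
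For $j=2$ this follows from $\langle u_2,W\rangle=-q/2$ in phase $0$.

Let $j\ge3$ and $t_{j-2}\le t\le t_{j-1}$. Concavity and (14) give
$$\xi(\tau_2)-\xi(\tau)\le(\tau_2-\tau)\,\xi(\tau_2)/\tau_2\le J^{-3}(\tau_2-\tau).$$
By (15) and (16), the inner product is at least
$$q^{j-2}\big(q\sin^2\epsilon-J^{-3}\big)(t_{j-1}-t)\ge\tfrac15J^{-2}(t_{j-1}-t).$$
The earlier phases have total duration $O(\ell_{j-2}/\Lambda)$ and $\|W\|\le2$. So the estimate extends to $t<t_{j-2}$ with the constant $1/6$.

The path is orthogonal to $e_5$. Moreover, $\langle v_j,X(t)-X(t_{j-1})\rangle$ lies in $[-4J(t_{j-1}-t),0]$, and the coefficient of $v_j$ in $n_{j,l}$ is at most $\bar\beta$. Replacing $u_j$ by $n_{j,l}$ therefore loses at most $4J\bar\beta(t_{j-1}-t)$. This proves a).

b) For $r_j+1\le t\le t_{j+1}$, formulas (14) and (15) give
$$\langle u_j,X(t)-X(t_j)\rangle=q^j\xi(\tau)/\omega_j\ge J^{-3}\ell_j/10.$$
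Now consider a phase $h>j$. If $h-j$ is even, then $\langle u_j,q\tau d_h+\xi u_h\rangle\ge q\tau\sin^2\epsilon$ by (10) and (16). If $h-j$ is odd, then $\langle u_j,d_h\rangle\ge\cos\frac12-\frac14>0.62$ and $\langle u_j,u_h\rangle\ge-\frac12$, so the same inner product is at least $\tau/10$. Adding the contributions of the phases, we obtain
$$\langle u_j,X(t)-X(t_j)\rangle\ge J^{-3}(t-t_j)/10\qquad(t\ge r_j+1).$$
Since $\langle v_j,X(t)-X(t_j)\rangle\le0$, replacing $u_j$ by $n_{j,l}$ loses at most $4J\bar\beta t$. Finally, $t_j=O(t/\Lambda)$, so $\langle n_{j,l},X(t_j)\rangle=O(J^{-25}t)$. $\square$

**An auxiliary linear recursion.** The letter $i$ now denotes a pair $(j,l)$ with $1\le j\le J$ and $1\le l\le M$. Put
$$\alpha_j=\frac{\omega_j}{\sqrt M},\qquad a_i=\alpha_jn_i,\qquad Y_j=\frac{q^j}{M\alpha_j}.$$
Thus $Y_ja_i=q^jn_i/M$ and $\frac15J^{-9/2}\ell_j\le Y_j\le\frac13J^{-9/2}\ell_j$.

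The *contact time* of $i$ is $s_i=1$ if $j=1$, and $s_i=t_{j-1}+l$ if $j\ge2$. Let
$$E_s=\{i=(j,l)\mid s_i\le s\le r_j\}.$$
This set has at most $2M$ elements. We call step $s$ a *turning step* if $s=s_{j,l}$ for some $j\ge2$, and a *closing step* if $r_j<s\le t_{j+1}$ for some $j<J$.

An *input* consists of vectors $g^s\in\mathbb R^5$ for $1\le s\le t_J$, numbers $\delta_i^s$ for $s_i<s\le r_j$, and numbers $\gamma_i$, subject to
$$\|g^s\|\le\begin{cases}J^{-12}&\text{at closing steps},\\\Lambda^{-1}&\text{otherwise},\end{cases}\qquad|\delta_i^s|\le\Lambda^{-1},\qquad0\le\gamma_i\le\alpha_jJ^{-7}. \tag{17}$$
The inputs form a compact convex set of finite dimension. Given an input, set $x^0=0$ and
$$x^s=x^{s-1}+g^s+\sum_{i\in E_s}y_i^sa_i, \tag{18}$$
$$y_i^{s_i}=Y_j,\qquad c_i(x)=\langle a_i,x-x^{s_i}\rangle-\gamma_i, \tag{19}$$
$$y_i^s=y_i^{s-1}-c_i(x^s)+\delta_i^s\qquad(s_i<s\le r_j). \tag{20}$$
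Thus the affine function $c_i$ is fixed at its contact time.

At step $s$ the unknowns are $x^s$ and the $y_i^s$ with $s_i<s\le r_j$. They solve a linear system whose matrix is the identity plus a skew-symmetric matrix. Such a matrix has an inverse of norm at most one. So the recursion has a unique solution, which is continuous in the input.

For $i\in E_s$ define the reference multipliers by $\bar y_i^s=Y_j$ if $s\le t_j$, and $\bar y_i^s=Y_j\lambda(\omega_j(s-t_j))$ if $s>t_j$.

**Lemma 4.3.** *For every input and $1\le s\le t_J$ the following hold.*

*a) $\|x^s-X(s)\|=O(J^{-12}s)$, and in particular $\|x^s\|\le3s$.*

*b) $|y_i^s-\bar y_i^s|=O(J^{-20}Y_j)$ for $i=(j,l)\in E_s$.*

*c) Up to an error $O(J^{-12})$, the step $x^s-x^{s-1}$ equals $w_{j,l}$ at the turning step $s_{j,l}$, and equals $X(s)-X(s-1)$ at every step that is not a turning step.*

*Proof.* Write $\tilde x^s=x^s-X(s)$, $\tilde y_i^s=y_i^s-\bar y_i^s$ and $\bar w^s=\sum_{i\in E_s}\bar y_i^sa_i$. Let $\mathcal E_s$ be the norm of $(\tilde x^s,(\tilde y_i^s)_{i\in E_s})$, with $\mathcal E_0=0$. Since $\tilde y_i^{s_i}=0$, the recursion gives
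$$\tilde x^s-\sum_{i:\ s_i<s\le r_j}\tilde y_i^sa_i=\tilde x^{s-1}+\pi^s,\qquad\tilde y_i^s+\langle a_i,\tilde x^s\rangle=\tilde y_i^{s-1}+\pi_i^s\quad(s_i<s\le r_j),$$
where
$$\pi^s=g^s+\bar w^s-X(s)+X(s-1),\qquad\pi_i^s=\delta_i^s-c_i(X(s))-\bar y_i^s+\bar y_i^{s-1}.$$
By the bound on the inverse matrix,
$$\mathcal E_s\le\mathcal E_{s-1}+\|\pi^s\|+\|(\pi_i^s)_i\|.$$

By (12), $\bar w^s=W(s)$ except at turning steps. At the turning step $s_{j,l}$ we have $\bar w^s=w_{j,l}+O(M\omega_1)$, where $M\omega_1=O(J^{-51})$. Also $X(s)-X(s-1)-W(s)=O(\omega_1)$, except at the closing steps $r_j+1$, where it is $O(J^{-18})$. Hence $\|\pi^s\|$ is $O(1)$ at turning steps, $O(J^{-12})$ at closing steps, and $O(\Lambda^{-1})$ otherwise.

Assume inductively that $\|x^r\|\le3r$ for $r<s$. If $s_i<s$, then (19) and $s_i\le t_j$ give
$$c_i(X(t))=O(\alpha_jJ^5t_j)=O(J^{1/2}/\Lambda)\qquad(0\le t\le t_j).$$
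For $t_j<s\le r_j$, formulas (12) and (15), together with $\lambda'=-\xi$, give
$$c_i(X(s))=c_i(X(t_j))+Y_j\omega_j\xi(\tau),\qquad\bar y_i^s-\bar y_i^{s-1}=-Y_j\omega_j\xi(\tau)+O(Y_j\omega_j^2).$$
The terms containing $\xi$ cancel in $\pi_i^s$. So in all cases $\pi_i^s=O(J^{1/2}/\Lambda)$, and $\|(\pi_i^s)_i\|=O(J^{-25})$.

Let $N_s$ and $N_s'$ count the closing and turning steps up to $s$. Summation yields
$$\mathcal E_s=O\big(J^{-25}s+J^{-12}N_s+N_s'\big).$$
We have $N_s'\le J^{10}$, and $N_s'=0$ for $s\le t_1=J^{30}$. This proves a) and closes the induction, because the constants do not depend on $s$.

If $i=(j,l)\in E_s$, then $s\le2\ell_j$ and $N_s\le t_j$. Hence $\mathcal E_s=O(J^{-25}\ell_j)$, which gives b). By b) and (18), $x^s-x^{s-1}=\bar w^s+g^s+O(J^{-15})$, and c) follows. $\square$

**Lemma 4.4.** *For every input and every $i=(j,l)$ the following hold.*

*a) If $j\ge2$ and $0\le s<s_i$, then $c_i(x^s)\ge\alpha_jJ^{-7}(s_i-s)$.*

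*b) If $s_i\le s\le r_j$, then $|c_i(x^s)|=O(J)$.*

*c) If $r_j<s\le t_J$, then $c_i(x^s)\ge J^{-9}$.*

*Proof.* a) Lemmas 4.1 and 4.3 c) give $\langle n_i,x^{s-1}-x^s\rangle\ge J^{-6}/4$ for $t_{j-1}<s\le s_i$. For $s\le t_{j-1}$ we have
$$x^s-x^{t_{j-1}}=X(s)-X(t_{j-1})+O\big(J^{-12}(t_{j-1}-s)\big).$$
If $s<t_{j-1}/2$, this follows from Lemma 4.3 a). Otherwise it follows from Lemma 4.3 c), because $(t_{j-1}/2,t_{j-1}]$ contains no turning step. Using Lemma 4.2 a), we obtain
$$\langle n_i,x^s-x^{s_i}\rangle\ge\tfrac14J^{-6}(s_i-s)\qquad(0\le s<s_i).$$
It remains to multiply by $\alpha_j$ and subtract $\gamma_i\le\alpha_jJ^{-7}$.

b) By Lemma 4.3 a), $|c_i(x^s)|=O(\alpha_jJ^5\ell_j)=O(J^{1/2})$.

c) Here $s_i=O(s/\Lambda)$. Lemmas 4.2 b) and 4.3 a) give $c_i(x^s)\ge\frac12\alpha_jJ^{-4}s$. Also $\alpha_js\ge\tau_1/\sqrt M\ge3J^{-9/2}$. $\square$

**Passing to the PPNR sequence.** Put
$$p_1=e_1,\qquad p_h=e_1+\tfrac1{10}e_h\quad(2\le h\le5),\qquad x^*=-6u_2,\qquad\eta=\Lambda^{-8}.$$
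We add five *basic* constraints and define the objective:
$$c_h(x)=\langle p_h,x-x^*\rangle\quad(1\le h\le5),\qquad f=\eta\sum_{h=1}^5c_h.$$
We have $\langle p_h,u_j\rangle\ge0.3$. Each $W(t)$ is a nonnegative combination of the $u_j$ with total weight at least $q^J$. Therefore Lemma 4.3 and (13) give, for every input,
$$c_h(x^s)\ge s/4,\qquad\langle e_1,x^s-x^{s-1}\rangle\ge1/3\qquad(1\le s\le t_J). \tag{21}$$

The initial multipliers are $y_h^0=\eta$ for the basic constraints. Under (S$^+$) we also take $y_i^0=\eta$ for every pair $i$. Under (S) alone we use (9) to choose $y_i^0\in(0,\eta]$ such that $\Gamma(y,Y_j)\le\alpha_jJ^{-7}$ for all $0<y\le y_i^0$.

**Lemma 4.5.** *For some input, $x^0,\dots,x^{t_J}$ is the primal PPNR sequence started at $(0,y^0)$ for the objective $f$, the five basic constraints and the constraints $c_i\ge0$ of (19).*

*Proof.* Fix an input. For the basic constraints, and for pairs $i\notin E_s$, define the remaining multipliers recursively by the second formula in (5), using the points $x^s$ of the auxiliary recursion. By Lemma 4.4 and (21), the constraint values used in these updates are positive. So these updates never increase a multiplier. By Lemma 4.3 b),
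$$y_i^s\ge\tfrac12J^{-18}Y_j\ge J^{37}\quad(i\in E_s),\qquad y_i^{r_j}\le2J^{-18}Y_j\quad(j<J). \tag{22}$$
All multipliers are thus positive and continuous in the input. Define
$$\hat g^s=-\nabla f+\sum_{h=1}^5y_h^sp_h+\sum_{i\notin E_s}y_i^sa_i,$$
$$\hat\delta_i^s=y_i^{s-1}\psi'\big(c_i(x^s)/y_i^{s-1}\big)-y_i^{s-1}+c_i(x^s),\qquad\hat\gamma_i=\Gamma(y_i^{s_i-1},Y_j).$$
We check that $(\hat g,\hat\delta,\hat\gamma)$ satisfies (17).

*The bound on $\hat\delta$.* By Lemma 4.4 b) and (22), the argument of $\psi'$ is $O(J^{-36})$. Hence $\hat\delta_i^s$ is well defined, and (7) gives $\hat\delta_i^s=O(J^{-35})$.

*The bound on $\hat g$.* The objective and the basic constraints contribute $O(\eta)$. The pairs with $y_i^s\le1$ contribute at most
$$\sum_i\|a_i\|\le JM\alpha_1J^5=O(J^{-49}). \tag{23}$$
These include all pairs with $s<s_i$.

They also include all pairs with $s>t_{j+1}$. Indeed, $y_i^{r_j}\le J^{-22}\ell_j$ by (22), and phase $j$ has at least $J^{-3}\ell_j/4$ closing steps. By (8) and Lemma 4.4 c), each of them lowers a multiplier exceeding one by at least $\theta J^{-9}$. Thus $y_i^{t_{j+1}}\le1$.

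The only remaining pairs are those of group $j$ at a closing step of phase $j$. By (22) they contribute at most $2J^{-18}MY_j\alpha_jJ^5\le2J^{-13}$.

*The bound on $\hat\gamma$.* Under (S) alone it follows from $y_i^{s_i-1}\le y_i^0$ and the choice of $y_i^0$. Under (S$^+$) we claim that $y_i^{s_i-1}\le\ell_j^{-4}$. For $j=1$ this is the equality $\eta=\ell_1^{-4}$. For $j\ge2$ and $s\le s_i/2$, Lemma 4.4 a) gives
$$c_i(x^s)\ge\tfrac12\alpha_jJ^{-7}\ell_{j-2}\ge\Lambda^{-3}\ge\eta.$$
By (8), and because $\ell_{j-2}\ge\Lambda$ is large,
$$y_i^{s_i-1}\le(1-\theta)^{\lfloor\ell_{j-2}/2\rfloor}\le\ell_{j-2}^{-12}\le\ell_j^{-4}.$$
Now (9) and $Y_j\le\ell_j$ yield $\hat\gamma_i\le C\ell_j^{-3/2}\le\alpha_jJ^{-7}$.

We have defined a continuous map of the set of inputs into itself. By Brouwer's theorem it has a fixed point. At that point $g=\hat g$ turns (18) into the first equation of (5). The equality $\gamma=\hat\gamma$ gives the second equation at the contact times, and $\delta=\hat\delta$ gives it for $s_i<s\le r_j$. At all other times it holds by definition. $\square$

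We can now state the lower bound.

**Theorem 4.6.** *Let $\psi\in\Psi$ satisfy (S), with the normalization $k=1$, $\psi''(0)=-1$. For every sufficiently large integer $J$ there is a linear program in $\mathbb R^5$ with $m=J^{10}+5$ constraints,*
$$\min\Big\{\sum_{h=1}^5\langle p_h,x\rangle\ \Big|\ \langle p_h,x\rangle\ge0\ \ (1\le h\le5),\quad b_i+\langle a_i,x\rangle\ge0\ \ (6\le i\le m)\Big\}, \tag{24}$$
*and a starting point $z^0$ with the following properties.*

*a) $1\le b_i\le J^{240}$ and $\sum_i\|a_i\|\le1$. The unique KKT pair is $x^*=0$, $y^*=(1,1,1,1,1,0,\dots,0)$. The active gradients are linearly independent, strict complementarity holds, and assumption **A** holds with an absolute constant $D$.*

*b) $\|x^0\|=6J^{240}$, $y^0>0$, $y^*\le y^0\le(1,\dots,1)$ and $\chi\le m^{25}$. Under (S$^+$), $y^0=(1,\dots,1)$.*

*c) The PPNR sequence satisfies*
$$f(x^s)-f(x^*)\ge J^{240}s,\qquad\rho(z^s)\ge J^{240}/3\qquad\text{for all }1\le s\le J^{30J}.$$

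*In particular, more than $2^{m^{1/10}}$ iterations pass before the residual falls to one.*

*Proof.* Take the program of Lemma 4.5. We first estimate the slacks at $x^*=-6u_2$. For $j=1$ we have $x^1=qu_1+g^1$, so (12) gives
$$c_i(x^*)=\alpha_1\big(3-q+O(J^{-7})\big)\ge\Lambda^{-3}.$$
For $j\ge2$, Lemma 4.4 a) with $s=0$ gives
$$c_i(x^*)\ge\alpha_j\big(J^{-7}\ell_{j-2}-6J^5\big)\ge\Lambda^{-3}.$$
In both cases $c_i(x^*)\le\alpha_jJ^5(6+3t_j)\le1$.

Apply (6) with $\bar x=x^*$ and $\eta=J^{-240}$, and renumber the pairs $i$. We obtain (24) with $b_i=c_i(x^*)/\eta$. The bounds on $b_i$ follow, and the bound on the $a_i$ is (23). The $p_h$ form a basis and the other constraints are passive at the origin. Hence the KKT pair is as stated.

Let $B$ be the matrix with rows $p_h$, and let $w'$ consist of the first five coordinates of $w_y$. If $\|w\|$ is below an absolute constant, the perturbed problem in **A** has the KKT pair with $x=B^{-1}w'$, basic multipliers $(1,\dots,1)-B^{-T}w_x$, and all other multipliers zero. This proves a).

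The starting point becomes $x^0=6J^{240}u_2$, with the multipliers stated in b). Both $\|z^0\|$ and $\|T(z^0)\|$ are $O(\sqrt m\,J^{240})$, so $\chi\le m^{25}$.

Finally, c) follows from (21), from $\rho(z^s)\ge\|x^s-x^{s-1}\|$ and from $t_J\ge\Lambda^J$. $\square$

**Remark 1.** Undoing the normalization gives an example for every $k>0$. The bounds change by factors depending only on $k$ and $\psi''(0)$, and under (S$^+$) the substitution (6) restores unit initial multipliers. The program depends on $k$ and $\psi$. Exact iterates pass both inexact stopping tests of [6], so the worst-case lower bound applies to those variants too.

**Remark 2.** Before rescaling, $\|z^s\|=O(\ell_{J-2})$ for $s\le t_{J-2}$, whereas $\|x^{t_J}-x^*\|\ge\ell_{J-1}/5$. Thus an index from which the distance to $z^*$ decreases, as in [6, Theorem 5.3], must exceed $J^{30(J-2)}$.

The example also contradicts the estimate $\|z^s-z^*\|\le\|z^0-z^*\|$ that the proof of [6, Lemma 4.5] gives for exact iterates. That proof relies on [6, Lemma 4.2], which asserts that diagonal rescaling preserves monotonicity of a smooth saddle operator. The assertion fails for $F(x,y)=xy$ and $R=\operatorname{diag}(1,2)$, since the operator $(y,-2x)$ is not monotone. We use no result of [6]. Our example concerns finitely many iterations and does not decide its asymptotic statements.

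**Remark 3.** Some rows $a_i$ are exponentially short, but they can be given unit length by adding one variable. Replace each passive constraint by the two constraints $c_i(x)/\sqrt2\pm\nu_ix_6\ge0$, where $\nu_i^2=1-\|a_i\|^2/2$. Then $(x^s,0)$ satisfies (5) for the new program, with multiplier $y_i^s/\sqrt2$ for both constraints. The optimal set becomes a bounded segment.

## 5. Polynomial upper bound for the PPNR method

We return to the general problem $(\mathcal P)$ and assume that $\psi'$ is convex. Put $\phi(t)=t-\psi(t)$. Then $\phi(0)=\phi'(0)=0$, and $\phi''$ is positive and nonincreasing. Consequently
$$\frac{\phi(t)}{t^2}=\int_0^1(1-u)\,\phi''(ut)\,du$$
is nonincreasing. Define
$$V(z)=\frac12\|\nabla_xL(z)\|^2+\sum_iy_i^2\,\phi\big(c_i(x)/y_i\big).$$
We have $\phi(t)\ge\phi(1)\min\{1,t\}^2$, and $\phi(t)\le Ct^2$ under (Q). Hence
$$\rho(z)^2\le CV(z),\qquad\text{and}\qquad V(z)\le C\|T(z)\|^2\ \text{ under (Q)}. \tag{25}$$
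In this section we write
$$g^s=\nabla_xL(z^s),\quad c^s=c(x^s),\quad L_s=L(z^s),\quad V_s=V(z^s),\quad U_{s+1}=\sum_i(y_i^s)^2\phi\big(c_i^{s+1}/y_i^s\big).$$
The next lemma is an analogue of the monotonicity of the residual in the classical proximal point method [4].

**Lemma 5.1.** *Under (Q), the PPNR sequence satisfies*
$$V_{s+1}\le\tfrac12\|g^{s+1}\|^2+U_{s+1}\le V_s-\tfrac12\|g^{s+1}-g^s\|^2, \tag{26}$$
$$U_{s+1}\le L_{s+1}-L_s+\langle g^s,g^{s+1}\rangle. \tag{27}$$

*Proof.* The numbers $y_i^{s+1}-y_i^s$ and $c_i^{s+1}$ have opposite signs, so $c_i^{s+1}/y_i^{s+1}\ge c_i^{s+1}/y_i^s$. Monotonicity of $\phi(t)/t^2$ gives the first inequality in (26).

The convex function $c\mapsto(y_i^s)^2\phi(c/y_i^s)$ has derivative $y_i^s-y_i^{s+1}$ at $c_i^{s+1}$. Using this and then (1), we get
$$V_s-\tfrac12\|g^s\|^2-U_{s+1}\ge\langle y^{s+1}-y^s,c^{s+1}-c^s\rangle\ge-\langle g^{s+1}-g^s,x^{s+1}-x^s\rangle.$$
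Substituting $x^{s+1}-x^s=-g^{s+1}$ gives the second inequality in (26).

From $\phi(t)\le t\phi'(t)$ and convexity of $L$ in $x$,
$$U_{s+1}\le\langle y^s-y^{s+1},c^{s+1}\rangle=L_{s+1}-L(x^{s+1},y^s)\le L_{s+1}-L_s-\langle g^s,x^{s+1}-x^s\rangle.$$
This is (27). $\square$

**Lemma 5.2.** *Under **A** and (Q), $\|z^s\|\le C\chi^3$ for all $s$.*

*Proof.* Let $z\ne0$ have nonnegative multipliers, and take $w=z/(D\|z\|)$. The KKT conditions for $z_w$ and (1) give $\langle T(z)-w,z-z_w\rangle\ge0$. The multipliers of $z_w$ are nonnegative and $c_i\ge\min\{y_i,c_i\}$, so $\langle T(z),z_w\rangle\ge-D\rho(z)$. Therefore
$$\langle T(z),z\rangle\ge\|z\|/D-1-D\rho(z). \tag{28}$$

Next,
$$\psi'(t)\big(\psi'(t)-1+t\big)\le C\phi(t)\qquad(t\in\mathbb R).$$
For $|t|\le1$ this follows from $4^0$. For $t\le-1$ it follows from boundedness of $\psi''$ and $\phi(t)\ge t^2/2$. For $t\ge1$ the left side is at most $t$, while $\phi(t)\ge t\phi(1)$.

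Applying this inequality with $t=c_i^{s+1}/y_i^s$, we obtain
$$\begin{aligned}\tfrac12\|z^{s+1}\|^2-\tfrac12\|z^s\|^2&\le\langle z^{s+1}-z^s,z^{s+1}\rangle\\&=-\langle T(z^{s+1}),z^{s+1}\rangle+\sum_iy_i^{s+1}\big(y_i^{s+1}-y_i^s+c_i^{s+1}\big)\\&\le-\langle T(z^{s+1}),z^{s+1}\rangle+CU_{s+1}.\end{aligned}$$
By (25) and (26), both $U_{s+1}$ and $\rho(z^{s+1})^2$ are at most $C\chi^2$. By (28), the last line is then at most $-\|z^{s+1}\|/D+C\chi^2$. So either $\|z^{s+1}\|\le\|z^s\|$ or $\|z^{s+1}\|\le C\chi^3$. $\square$

**Theorem 5.3.** *Let $(\mathcal P)$ satisfy **A** and let $\psi\in\Psi$ satisfy (Q), with the normalization $k=1$, $\psi''(0)=-1$. Then the PPNR sequence satisfies*
$$\rho(z^S)\le C\chi^2S^{-1/4}\qquad(S\ge1),$$
*where $C$ depends only on $\psi$.*

*Proof.* By (25) and (26), $\|g^s\|\le C\chi$ and $\sum_s\|g^{s+1}-g^s\|^2\le C\chi^2$. Since $g^s=x^{s-1}-x^s$ for $s\ge1$, summation by parts and Lemma 5.2 give
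$$\sum_{s=1}^S\|g^s\|^2=\langle g^0,x^0\rangle-\langle g^S,x^S\rangle+\sum_{s=0}^{S-1}\langle g^{s+1}-g^s,x^s\rangle\le C\chi^4\sqrt S.$$
Convexity of $L$ in $x$ gives
$$L_S-L_0\le\langle g^S,x^S-x^0\rangle-\langle y^S-y^0,c^0\rangle\le C\chi^4.$$
Hence, by (26) and (27),
$$SV_S\le\sum_{s=1}^SV_s\le L_S-L_0+\frac32\sum_{s=0}^S\|g^s\|^2\le C\chi^4\sqrt S.$$
The theorem follows from (25). $\square$

**Corollary 5.4.** *Fix $k>0$ and $\psi\in\Psi$ with $\psi'$ convex. The following are equivalent.*

*a) $\psi''$ is bounded.*

*b) There is a polynomial $P$ such that, for every problem satisfying **A**, every starting point and every $\varepsilon\in(0,1]$, the PPNR sequence has $\rho(z^s)\le\varepsilon$ for some $1\le s\le P(m,n,\chi,1/\varepsilon)$.*

*Proof.* If $\psi''$ is bounded, apply Theorem 5.3. Otherwise the nonincreasing function $-\psi''$ tends to infinity as $t\downarrow\underline t$. Then (S) holds, by integration if $\underline t=-\infty$ and by $5^0$ if not. Theorem 4.6 now excludes b). $\square$

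The last statement shows that the proximal term is essential to the example.

**Proposition 5.5.** *In Theorem 4.6 let $\psi'$ be convex. Then the NR method, applied to (24) with the same $\psi$ and $y^0$, satisfies $\rho(z^{S+1})^2\le Cm/S$ for all $S\ge1$.*

*Proof.* The NR subproblems are coercive. Indeed, along a direction that decreases some constraint, the penalty grows superlinearly or leaves its domain. Along any other nonzero direction, $f$ grows linearly while $\psi(t)=o(t)$ by $3^0$. So the NR sequence exists, and $g^s=0$ for $s\ge1$.

For $s\ge1$ the value $V_s$ is defined, because $c_i^s/y_i^s\ge c_i^s/y_i^{s-1}>\underline t$. The proof of Lemma 5.1 does not use boundedness of $\psi''$. With all terms containing $g$ equal to zero, it gives
$$V_{s+1}\le V_s,\qquad V_{s+1}\le L_{s+1}-L_s\qquad(s\ge1).$$
Also $L_s=L(0,y^s)\le0$ for $s\ge1$, and $f=\langle y^*,c\rangle$. Therefore
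$$SV_{S+1}\le-L_1=\langle y^1-y^*,c^1\rangle.$$
If $c_i^1<0$, then $y_i^1>y_i^0\ge y_i^*$, so the $i$th term is negative. Otherwise that term is at most $y_i^1c_i^1\le C(y_i^0)^2\le C$, by $3^0$. It remains to use (25). $\square$

## 6. Concluding remarks

With a constant scaling parameter and the exponential, logarithmic or hyperbolic transformation, the PPNR method has no iteration bound polynomial in $m$ and $\chi$. This is so even for nondegenerate linear programs in five variables. Quadratic extrapolation, usually introduced to keep the subproblems well behaved, also changes the worst-case number of outer iterations to a polynomial.

We have not optimized the exponents in Theorems 4.6 and 5.3. The offsets $b_i$ come from a fixed point argument, and we make no claim about their encoding length. We leave open whether five variables are needed, whether one program can be hard for a wide range of scaling parameters, and whether the rate $S^{-1/4}$ in Theorem 5.3 can be improved to the classical $S^{-1/2}$.

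## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, **2** (2018), 140–178.

[2] A. Auslender, M. Teboulle and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Mathematics of Operations Research, **24** (1999), 645–668.

[3] A. Ben-Tal and M. Zibulevsky, *Penalty/barrier multiplier methods for convex programming problems*, SIAM Journal on Optimization, **7** (1997), 347–366.

[4] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel Journal of Mathematics, **29** (1978), 329–345.

[5] J. Eckstein and P. J. S. Silva, *Proximal methods for nonlinear programming: double regularization and inexact subproblems*, Computational Optimization and Applications, **46** (2010), doi:10.1007/s10589-009-9274-1.

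[6] I. Griva and R. A. Polyak, *Proximal point nonlinear rescaling method for convex optimization*, Numerical Algebra, Control and Optimization, **1** (2011), 283–299.

[7] E. Laude, *All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization*, preprint, arXiv:2602.15710, 2026.

[8] R. Polyak, *Modified barrier functions (theory and methods)*, Mathematical Programming, **54** (1992), 177–222.

[9] R. Polyak, *Nonlinear rescaling as interior quadratic prox method in convex optimization*, Computational Optimization and Applications, **35** (2006), 347–373.

[10] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Mathematics of Operations Research, **1** (1976), 97–116.

[11] P. J. S. Silva and J. Eckstein, *Double-regularization proximal methods, with complementarity applications*, Computational Optimization and Applications, **33** (2006), 115–156.

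[12] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Mathematical Programming, **60** (1993), 1–19.
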